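# Inexact Power and Subspace Iterations from a Random Start: A Sharp Accuracy Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preconditioned gradient descent on the difference formulation of a symmetric eigenvalue problem is a power or subspace iteration whose linear systems are solved to a relative accuracy $\gamma$. A random start has a dominant component of size $n^{-1/2}$, and existing iteration bounds require $\gamma$ to be comparably small. We determine the accuracy that is needed when the preconditioners are arbitrary matrices chosen independently of the start. For a single vector, a well-conditioned pencil, a fixed tolerance, and any $\gamma$ below an absolute constant, the worst-case number of iterations is $n^{\Theta(\gamma^2)}\log n$. The $O(\log n)$ complexity of the exact power method therefore survives if and only if $\gamma=O(1/\sqrt{\log n})$. We prove that this accuracy also suffices for every fixed block size, and that inverse polylogarithmic accuracy suffices for polynomially conditioned pencils. The upper bounds need no eigen-gap, warm start, or injected noise. They rest on a shadowing argument showing that the random start acts like a perturbation applied at any later step.

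## 1. Introduction

Let $A\succeq0$ and $B\succ0$ be symmetric $n\times n$ matrices, and let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $Aq=\lambda Bq$. The leading $p$ eigenpairs can be computed by minimizing the block form of the Auchmuty difference [2]:

$$f(Y)=\operatorname{tr}(Y^TBY)-\operatorname{tr}\big((Y^TAY)^{1/2}\big),\qquad Y\in\mathbb R^{n\times p}.$$

Suppose $X_k^TBX_k=I$, and put $\Theta_k=X_k^TAX_k$. At the scaled basis $Y=\frac12X_k\Theta_k^{1/2}$, the gradient is $(BX_k-AX_k\Theta_k^{-1})\Theta_k^{1/2}$. The preconditioned step $Y-\frac12P_k\nabla f(Y)$ thus gives

$$\operatorname{range}X_{k+1}=\operatorname{range}\big(X_k-P_k(BX_k-AX_k\Theta_k^{-1})\big).\tag{1.1}$$

This is block preconditioned inverse iteration. The choice $P_k=B^{-1}$ is exact subspace iteration, and the departure from it is measured by

$$\|I-B^{1/2}P_kB^{1/2}\|_2\le\gamma .\tag{1.2}$$

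**Power Method and Difference-based Methods.** From a random start, the exact power method approximates $\lambda_1$ to relative error $\epsilon$ in $O(\epsilon^{-1}\log n)$ steps [11]. Liu, Song, and Xia [12] identified it with gradient descent on $f$ and proved almost sure convergence for a range of scalar step-sizes. They proposed pencils and several eigenvectors as the next problems. Their proof uses a scalar recurrence for the dominant component, which a general preconditioner destroys. Liu and Xia [13] obtained almost sure convergence for pencils, without an iteration bound.

**Preconditioned Eigensolvers.** The sharp one-step bound of Knyazev and Neymeyr [10] guarantees convergence to $\lambda_1$ once the Rayleigh quotient exceeds $\lambda_2$. The block theory of Bramble, Pasciak, and Knyazev [4] also needs a good initial subspace. Alimisis et al. [1] require only that the initial overlap exceed a distortion parameter. That parameter can be of order $\gamma$, whereas a random overlap is of order $n^{-1/2}$.

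**Noisy Power Methods and Saddle Escape.** The analyses in [7, 8] allow a random start by keeping the errors below the dominant component. For (1.1), this means $\gamma=O(n^{-1/2})$. General saddle-escape bounds add random perturbations [9], and without them gradient descent can take exponential time [6]. This leaves the following question:

> *How accurate must the preconditioners be for the unmodified iteration to find the leading eigenvalues quickly from a random start?*

We answer it for preconditioners that may be nonsymmetric and may change at every step, but do not depend on the start.

- *Sharp Complexity for One Vector.* Suppose $\lambda_1\le2\lambda_n$, which a shift always achieves, and let $\gamma$ be below an absolute constant. For a fixed tolerance and failure probability, $O(n^{C\gamma^2}\log n)$ iterations suffice (Theorem 4.4). There are symmetric positive definite preconditioners for which $\Omega(n^{c\gamma^2}\log n)$ are necessary (Theorem 5.1).

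- *Global Convergence of the Block Method.* For fixed $p$ and bounded $\lambda_1/\lambda_n$, accuracy $\gamma\le c/\sqrt{\log n}$ gives all $p$ eigenvalues in $O(\log n)$ steps. Without a bound on $\lambda_1/\lambda_n$, inverse polylogarithmic accuracy gives a polylogarithmic count (Theorem 4.4).

- *Random Initialization as Perturbation.* We show that if the linearized orbit equation has a polynomially bounded right inverse, then escape estimates for perturbed orbits transfer to unperturbed ones (Theorem 3.1).

This summary assumes that $\operatorname{cond}(B)$ and $\lambda_1/\lambda_p$ are polynomial in $n$. The theorems make all dependences explicit.

Section 2 collects one-step identities. Section 3 proves the transfer principle and verifies its main hypothesis. Sections 4 and 5 give the upper and lower bounds, and Section 6 concludes.

**Notation.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product, and $\|\cdot\|_2$ for the spectral norm. The letters $c,C$ denote positive absolute constants that may change from line to line. Subscripted constants are fixed.

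## 2. Preliminaries

**Assumption 2.1.** We have $1\le p<n$ and $\lambda_p>0$. The range of $X_0$ is that of an $n\times p$ standard Gaussian matrix. The matrices $P_k$ are independent of this Gaussian matrix and satisfy (1.2) with $\gamma\le\frac12$.

By conditioning, we treat the $P_k$ as deterministic. For a tolerance $\epsilon$ and a failure probability $\delta$ in $(0,\frac12]$, set

$$L=\log\frac{n\operatorname{cond}(B)\,\lambda_1}{\epsilon\,\delta\,\lambda_p},\qquad h=\log\frac2\epsilon+\min\Big\{L,\ \log\frac{\lambda_1}{\lambda_n}\Big\}.$$

After the substitution $X\mapsto B^{1/2}X$ and rescaling, we may assume $B=I$ and $\lambda_1=1$. The starting matrix $\Omega$ then has independent centered Gaussian columns, with a common covariance between $I$ and $e^LI$. We write $E_k=I-P_k$, so that $\|E_k\|_2\le\gamma$.

For orthonormal $X$ with $\Theta=X^TAX\succ0$, let $\theta_1\ge\dots\ge\theta_p$ be the eigenvalues of $\Theta$, called the Ritz values. Define

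$$\Pi=I-XX^T,\qquad \hat X=AX\Theta^{-1},\qquad R=X-\hat X,\qquad N=A-\hat X\Theta\hat X^T .$$

Then $X^TR=0$ and $\hat X^T\hat X=I+R^TR$. The Schur complement $N$ satisfies

$$0\preceq N\preceq A,\qquad NX=0,\qquad N=A(I-X\hat X^T)=(I-\hat XX^T)A .$$

One step of (1.1) is

$$Z=\hat X+ER,\qquad K=(Z^TZ)^{-1/2},\qquad X_+=ZK .\tag{2.1}$$

It is well defined because $\|Zv\|\ge\frac12\|\hat Xv\|\ge\frac12\|v\|$. A subscript $+$ marks quantities at $X_+$. Put

$$M=X_+^T\hat X,\qquad \rho=\min\{1,\|R\|_2\},\qquad \eta=\log\det\Theta_+-\log\det\Theta .$$

We call $\eta$ the *gain* of the step.

**Lemma 2.2 (One Step).**

(i) $I+\frac34R^TR\preceq M^TM\preceq I+R^TR$ and $M\Theta M^T\preceq\Theta_+\preceq e^{\eta}M\Theta M^T$.

(ii) No Ritz value decreases, and $\rho^2\le2\eta$.

(iii) If $\hat X^Ty=0$, then $y^TN_+y\ge e^{-\eta}y^TNy$.

*Proof.* We have $M^TM=\hat X^T\hat X-\hat X^T\Pi_+\hat X$ and $\Pi_+\hat X=-\Pi_+ER$, which gives the first bounds. Next,

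$$\Theta_+=M\Theta M^T+X_+^TNX_+\succeq M\Theta M^T .$$

The eigenvalues of $(M\Theta M^T)^{-1}\Theta_+$ are therefore at least $1$, and their product is at most $e^\eta$. This proves (i). Part (ii) follows from $\sigma_{\min}(M)\ge1$ and $\eta\ge\log(1+\frac34\rho^2)\ge\rho^2/2$.

For (iii), note that $Ay=Ny$ and $X_+^TNX_+\preceq(1-e^{-\eta})\Theta_+$. Hence

$$y^TN_+y=y^TNy-\|\Theta_+^{-1/2}X_+^TNy\|^2\ge e^{-\eta}y^TNy.\qquad\square$$

Call $\Xi\in\mathbb R^{n\times p}$ *horizontal at $X$* if $X^T\Xi=0$. Let $J\Xi$ be the horizontal part of the derivative of $X_+$ in such a direction, and let $J^*$ be the adjoint of $J$.

**Lemma 2.3 (Two Orbits and the Linearization).** Apply (2.1) with the same $E$ to $X$ and $\tilde X$, marking the quantities of $\tilde X$ by tildes. Let $D=\Pi\tilde X$, and define the self-adjoint positive semidefinite operator $\mathcal GY=NY\tilde\Theta^{-1}$. Then

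$$D_+=\Pi_+\big[\mathcal GD-E(\mathcal G-I)D+EXX^T\tilde R\big]\tilde K.\tag{2.2}$$

If $W_+$ is horizontal at $X_+$, and we set $V=W_+K$ and $U=\Pi E^TV$, then

$$J^*W_+=A(V-U)\Theta^{-1}+U-RV^TEX.\tag{2.3}$$

*Proof.* Since $A=\hat XX^TA+N$, we have $A\tilde X\tilde\Theta^{-1}=\hat XX^T(\tilde X-\tilde R)+\mathcal GD$. Insert this in $\tilde Z=(I-E)A\tilde X\tilde\Theta^{-1}+E\tilde X$. The identity $\Pi_+Z=0$ reads $\Pi_+(I-E)\hat X=-\Pi_+EX$, and (2.2) follows.

Now take $\tilde X=X+t\Xi+O(t^2)$. Then $X^T\tilde R=(X-\tilde X)^T\tilde R=-t\Xi^TR+O(t^2)$, so

$$J\Xi=\Pi_+\big[(I-E)N\Xi\Theta^{-1}+E\Xi-EX\Xi^TR\big]K .$$

Thus $J^*W_+=N(I-E^T)V\Theta^{-1}+U-RV^TEX$. From $Z^TV=0$ we get $\hat X^T(I-E^T)V=-X^TE^TV$. Hence $N(I-E^T)V=A(V-U)$. $\square$

## 3. Random Initialization as a Source of Perturbations

### 3.1. A Transfer Principle

Let $\Phi_0,\dots,\Phi_{T-1}$ be smooth maps from open subsets of $\mathbb R^d$ to $\mathbb R^d$. For $\mathbf x=(x_0,\dots,x_T)$, define

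$$\mathcal F(\mathbf x)=\big(x_{k+1}-\Phi_k(x_k)\big)_{0\le k<T}.$$

The orbit $\mathbf o(x_0)$ solves $\mathcal F=0$, and the orbit *perturbed by* $\mathbf e$ solves $\mathcal F=\mathbf e$. Using a right inverse of $D\mathcal F$ to compare such orbits is standard in finite-time shadowing [5]. We also control how the comparison changes probability.

**Theorem 3.1 (Shadowing with Bounded Distortion).** Let $x_0$ have density $\pi$, let $\mathcal S\subset\mathbb R^d$ be a Borel set, and let $\kappa\ge1$. Suppose that for every $x\in\mathcal S$:

(i) $\mathcal F$ is defined, with $\|D^2\mathcal F\|\le\kappa$, within distance $1/\kappa$ of $\mathbf o(x)$;

(ii) $D\mathcal F(\mathbf o(x))$ has a right inverse of norm at most $\kappa$;

(iii) $\pi\ge\pi(x)/2$ within distance $1/\kappa$ of $x$.

Let $\|\mathbf e\|\le1/(16\kappa^3d(T+1))$. Then, with probability at least $\mathbb P(\mathcal S)/4$, the orbit from $x_0$ perturbed by $\mathbf e$ exists and lies within $2\kappa\|\mathbf e\|$ of $\mathbf o(\mathcal S)$.

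*Proof.* Within distance $1/(2\kappa^2)$ of $\mathbf o(\mathcal S)$, the matrix $Q=D\mathcal F$ has full row rank and $\|Q^\dagger\|_2\le2\kappa$. Consider the vector field $Q^\dagger\mathbf e$ on this neighborhood. The formula

$$dQ^\dagger=-Q^\dagger(dQ)Q^\dagger+(I-Q^\dagger Q)(dQ)^T(QQ^T)^{-1}$$

bounds its derivative by $8\kappa^3\|\mathbf e\|$. Its divergence is thus at most $\frac12$ in absolute value. Its time-one map $\psi$ exists near $\mathbf o(\mathcal S)$, is injective, and moves points by at most $2\kappa\|\mathbf e\|$. Moreover, $\det D\psi\ge\frac12$ and $\mathcal F\circ\psi=\mathcal F+\mathbf e$.

The change of variables $\mathbf x\mapsto(x_0,\mathcal F(\mathbf x))$ is injective, with a unit triangular Jacobian. In these variables,

$$\psi(x,\mathbf z)=(g(x,\mathbf z),\ \mathbf z+\mathbf e).$$

So $g(\cdot,0)$ is injective with Jacobian determinant at least $\frac12$. By (iii) and the change of variables formula, $\mathbb P(g(\mathcal S,0))\ge\mathbb P(\mathcal S)/4$. The perturbed orbit from $g(x,0)$ is $\psi(\mathbf o(x))$. $\square$

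The substantial hypothesis is (ii), which we verify through the adjoint. Given an orbit $X_0,\dots,X_T$ of (2.1) and horizontal $W_1,\dots,W_T$, put

$$W_0=0,\qquad F_k=W_k-J_k^*W_{k+1}\quad(k<T),\qquad F_T=W_T .$$

Call the orbit *regular* if every such sequence satisfies

$$\sum_k\|W_k\|^2\le C_0T^3\sum_k\|F_k\|^2.\tag{3.1}$$

Here $C_0$ is an absolute constant, large enough for Lemmas 3.2 and 3.4.

### 3.2. Block Orbits

The lifting $W\mapsto WX^T$ turns the adjoint of exact subspace iteration into a recurrence with constant coefficients.

**Lemma 3.2 (Short Orbits Are Regular).** If $\gamma\big(1+\log T+\sum_{k<T}\rho_k\big)<\frac1{24}$, then the orbit is regular.

*Proof.* By continuity we may assume $A\succ0$. The operator $\mathcal Aw=AwA^{-1}$ on $n\times n$ matrices is self-adjoint and positive definite. Put $w_k=W_kX_k^T$.

At step $k$, in the notation of Lemma 2.3, we have $w_{k+1}=VZ^T=V\hat X^T+VR^TE^T$. Multiply (2.3) on the right by $X^T$ and use $\Theta^{-1}X^T=\hat X^TA^{-1}$. This gives

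$$w_k=\mathcal Aw_{k+1}+(I-\mathcal A)u_k+f_k+F_kX_k^T,\tag{3.2}$$

where

$$u_k=U\hat X^T+VR^TE^T,\qquad f_k=UR^T-VR^TE^T-RV^TEXX^T .$$

Since $\|VR^T\|\le\rho_k\|V\hat X^T\|$ and $\|V\hat X^T\|\le2\|w_{k+1}\|$, we have

$$\|u_k\|\le4\gamma\|w_{k+1}\|,\qquad\|f_k\|\le6\gamma\rho_k\|w_{k+1}\| .$$

On the spectral subspace $\mathcal A\le1$, solve (3.2) backward from $w_T=F_TX_T^T$. On the subspace $\mathcal A>1$, solve forward from $w_0=0$, using

$$w_{k+1}=\mathcal A^{-1}w_k+(I-\mathcal A^{-1})u_k-\mathcal A^{-1}(f_k+F_kX_k^T).$$

For $s\in[0,1]$ we have $s^j(1-s)\le1/(j+1)$. So each of the two components of $w_k$ has norm at most

$$(1+\log T)\max_j\|u_j\|+\sum_j\|f_j\|+\sum_j\|F_j\| .$$

It follows that $\max\|w_k\|\le\frac12\max\|w_k\|+2\sum\|F_j\|$, which implies (3.1). $\square$

### 3.3. Single-Vector Orbits

For $p=1$, monotonicity of the Rayleigh quotient removes the restriction on the length of the orbit. The next estimate builds a weight from two Riccati equations, a classical device for Hardy inequalities.

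**Lemma 3.3 (A Weighted Estimate).** There is $c_0>0$ with the following property. Let $T\ge1$, let $\Lambda$ be a symmetric matrix, and let $\vartheta$ be a Lipschitz function on $[0,T]$ with $0\le\dot\vartheta\le1$. Suppose $w$ is Lipschitz, $w(0)=w(T)=0$, and

$$\dot w=(\vartheta I-\Lambda)(w+e)+F,\qquad\|e\|\le c_0\|w\|,\qquad\|F\|\le c_0\dot\vartheta^{1/2}\|w\|+g .$$

Then $\int\|w\|^2\le CT^3\int g^2$.

*Proof.* Define $m_\pm$ by $\pm\dot m_\pm=\dot\vartheta-m_\pm^2$, with $m_+(0)=m_-(T)=1$. By comparison, $(1+T)^{-1}\le m_\pm\le1$. Put $\omega=m_++m_-$ and $\sigma=\vartheta+\frac12(m_--m_+)$. Then

$$\dot\omega=\omega(m_--m_+),\qquad|\dot\omega|\le\omega^2,\qquad\dot\sigma=\tfrac12(m_+^2+m_-^2)\in[\omega^2/4,\ \omega^2/2].$$

The function $v=\omega^{1/2}w$ satisfies $\dot v=(\sigma I-\Lambda)(v+e')+F'$, where

$$\|e'\|\le c_0\|v\|,\qquad\|F'\|\le c_0(\dot\vartheta^{1/2}+\omega)\|v\|+2g .$$

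Let $S=(\sigma I-\Lambda)/\omega$, $\varphi(s)=s/(1+s^2)$, and $z=\varphi(S)v$. Set

$$I_1=\int\omega^2\|v\|^2,\qquad I_2=\int\dot\vartheta\|z\|^2,\qquad I_3=\int\omega\|z\|\|F'\| .$$

Differentiation gives

$$\frac d{dt}(\omega v^Tz)=v^T\big[\dot\sigma\varphi'+\dot\omega(\varphi-S\varphi')+2\omega^2S\varphi\big]v+2\omega^2v^TS\varphi\,e'+2\omega z^TF',$$

with $\varphi,\varphi'$ evaluated at $S$. At an eigenvalue $s$ of $S$, the bracket is at least

$$\omega^2\,\frac{\frac14-\frac12s^2-2|s|^3+2s^2+2s^4}{(1+s^2)^2}\ge\frac{\omega^2}4,$$

because $2|s|^3\le s^2+s^4$. Integration yields $(\frac14-2c_0)I_1\le2I_3$.

The bounds $|\varphi|,|s\varphi'|\le\frac12$ and $|\varphi'|,|s\varphi|\le1$ give $\|\dot z\|\le3\omega\|v\|+\|F'\|$. Substituting $\dot\vartheta=\dot m_++m_+^2$ and integrating by parts, we obtain $I_2\le4I_1+2I_3$. Finally, Cauchy–Schwarz gives

$$I_3\le c_0\big(\sqrt{I_1I_2}+I_1\big)+\Big(I_1\int g^2\Big)^{1/2}.$$

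For small $c_0$, these three inequalities imply $I_1\le C\int g^2$. Since $\omega\ge1/T$, the claim follows. $\square$

**Lemma 3.4 (Single-Vector Orbits Are Regular).** If $p=1$, $\lambda_1\le2\lambda_n$, and $\gamma\le c$, then every orbit is regular.

*Proof.* Here $\Theta_k$ is a scalar, and $G_k=A/\Theta_k$ has spectrum in $[\frac12,2]$. Also $\|R_k\|=\rho_k$, $\sum\eta_k\le\log2$, and $K_k=(1+\rho_k^2)^{-1/2}(1+O(\gamma\rho_k))$.

Put $w_k=W_k\prod_{j<k}(1+\rho_j^2)^{-1/2}$. The product lies in $[\frac12,1]$. By (2.3),

$$w_k=G_k(w_{k+1}-u_k)+u_k+f_k+g_k,$$

with

$$\|u_k\|\le C\gamma\|w_{k+1}\|,\qquad\|f_k\|\le C\gamma\eta_k^{1/2}\|w_{k+1}\|,\qquad\|g_k\|\le\|F_k\|.$$

This also holds for $k=T$ if we set $w_{T+1}=0$ and $\Theta_{T+1}=\Theta_T$.

For $t\in[k,k+1]$, let $s=k+1-t$ and interpolate by

$$w(t)=G_k^s(w_{k+1}-u_k)+u_k+s(f_k+g_k).$$

For small $\gamma$ we have $\|w_{k+1}\|\le4(\|w(t)\|+\|g_k\|)$. Moreover,

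$$\dot w=-(\log G_k)\big(w-u_k-s(f_k+g_k)\big)-f_k-g_k .$$

Since $\|\log G_k\|_2\le1$, this can be written as $\dot w=-(\log G_k)(w+e)+F$, with

$$\|e\|\le C\gamma\|w\|,\qquad\|F\|\le C\gamma\eta_k^{1/2}\|w\|+C\|g_k\| .$$

Let $\vartheta$ interpolate the values $\log\Theta_k$ linearly, so that $\dot\vartheta=\eta_k$. Multiply $w$ by $\exp\int_0^t(\vartheta(r)-\log\Theta_{\lfloor r\rfloor})\,dr\in[1,2]$. This replaces $-\log G_k$ by $\vartheta I-\log A$ and adds a forcing term of size at most $\eta_k\|e\|$. Lemma 3.3 on $[0,T+1]$ now gives (3.1). $\square$

## 4. Global Convergence from a Random Start

We show that starting points whose orbits stall are rare. Comparing two nearby orbits to show that a stalling region is thin is an idea of Jin et al. [9]. Theorem 3.1 replaces their injected noise.

**Lemma 4.1 (An Unstable Direction).** Let $a>0$. If $\|R\|_2\le a/4$ and $\lambda_i\ge e^a\theta_i$ for some $i\le p$, then $\lambda_{\max}(N)\ge e^{a/2}\theta_p$.

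*Proof.* With $S=I-RX^T$, we have $A=S(X\Theta X^T+N)S^T$. The two summands act on orthogonal subspaces, and $\|S\|_2^2\le e^{a/2}$. Hence $\lambda_i\le e^{a/2}\max\{\theta_i,\lambda_{\max}(N)\}$. The hypothesis forces $\lambda_{\max}(N)\ge e^{a/2}\theta_i$. $\square$

For $0<a\le1$ and $\ell\ge1$, define

$$\Gamma=e^{4C_1\gamma^2\ell},\qquad\tau(a)=\lceil8\ell\Gamma/a\rceil,$$

where $C_1$ is fixed in the next proof.

**Lemma 4.2 (Separation).** There is $c_1\in(0,1)$ such that the following holds for $\gamma\le c_1$. Consider two orbits with the same $E_j$ whose gains over $\tau(a)$ steps total at most $c_1a/\Gamma$. Let $D_j$ and $\mathcal G_j$ be as in Lemma 2.3, and put $q_j=\langle D_j,\mathcal G_jD_j\rangle$. If $q_0\ge(1+a/4)\|D_0\|^2$, then

$$\|D_0\|\le5\sqrt{p/a}\;e^{-\ell/4}.$$

*Proof.* Consider one step, and let $\bar\eta=\eta+\tilde\eta\le c_1$. Define

$$Y=(I-X_+M^{-T}\hat X^T)D_+\tilde M^{-T}.$$

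Then $\hat X^TY=0$ and $\Pi_+Y\tilde M^T=D_+$. Lemma 2.2(i) and (iii) give

$$q_+\ge e^{-\bar\eta}\langle Y,\mathcal GY\rangle,\qquad\|D_+\|^2\le(1+2\bar\eta)\|Y\|^2.\tag{4.1}$$

By Lemma 2.2(ii), the matrices $R$, $\tilde R$, $X_+-X$, $\tilde K-I$, and $\tilde M-I$ have spectral norm $O(\bar\eta^{1/2})$. We also have

$$X^T\mathcal GD=0,\qquad\hat X^TD_+=-R^TE^TD_+,\qquad\|X^T\tilde R\|\le\|D\|\,\|\tilde R\|_2 .$$

The last bound uses $\tilde R=\tilde\Pi\tilde R$ and $\|\tilde\Pi X\|=\|D\|$. Therefore (2.2) shows that $e=Y-\mathcal GD$ satisfies

$$\|e\|\le C\gamma\|(\mathcal G-I)D\|+C\bar\eta^{1/2}\big(\|\mathcal GD\|+\|D\|\big).\tag{4.2}$$

Suppose that $1\le\beta\le2$ and $Q:=q-\beta\|D\|^2\ge0$. Then $\|\mathcal GD\|\ge\|D\|$. For small $c_1$, (4.2) gives $\|Y\|\ge\|D\|/2$ and

$$\|e\|^2\le\|(\mathcal G-\beta I)D\|^2+C\big(\gamma^2(\beta-1)^2+\bar\eta\big)\|Y\|^2 .$$

Expanding the squares verifies the identity

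$$\langle Y,\mathcal GY\rangle-\beta\|Y\|^2=\langle Y-\beta D,\mathcal G(Y-\beta D)\rangle+\beta^2Q+\beta\big(\|(\mathcal G-\beta I)D\|^2-\|e\|^2\big).$$

The first term on the right is nonnegative. Together with (4.1), this yields an absolute constant $C_1$ such that

$$q_+-\big[\beta-C_1\big(\gamma^2(\beta-1)^2+\bar\eta\big)\big]\|D_+\|^2\ge e^{-\bar\eta}\beta^2Q.\tag{4.3}$$

Now set

$$b_0=a/8,\qquad b_{j+1}=b_j-C_1\gamma^2b_j^2,\qquad\beta_j=1+b_j-C_1\sum_{i<j}\bar\eta_i .$$

Let $m$ be the first index with $\sum_{j<m}b_j\ge\ell$. For $j\le m$, we have $b_j\ge b_0\exp(-2C_1\gamma^2\sum_{i<j}b_i)\ge b_0/\Gamma$. Thus $m\le\tau(a)$. Taking $c_1\le1/(16C_1)$ gives $1+b_j/2\le\beta_j\le1+b_j$, and hence $\beta_j^2\ge e^{b_j/2}$.

Iterating (4.3), and using $q_m\le p$ because $N\preceq A$, we conclude that

$$p\ge q_m-\beta_m\|D_m\|^2\ge e^{-1+\ell/2}\,\frac a8\,\|D_0\|^2.\qquad\square$$

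Call the starting matrix *good* if $\|\Omega\|\le e^{C_2L}$ and $\Omega^TA\Omega\succeq e^{-C_2L}I$. For a suitable $C_2$, this has probability at least $1-\delta/2$. The first bound is Markov's inequality. For the second, project onto the leading $p$ eigenvectors. A standard Gaussian $p\times p$ matrix has $\sigma_{\min}\le t$ with probability at most $p^{3/2}t$, since some column must then lie within $t\sqrt p$ of the span of the others. A good start has $\theta_p(X_k)\ge e^{-CL}$ for all $k$.

**Lemma 4.3 (Stalling Is Unlikely).** Let $\gamma\le c_1$, $k\ge1$, and $T=k+\tau(a)$. Let $\mathcal S(k,a)$ be the event that:

- the start is good and $X_0,\dots,X_T$ is regular;
- $\lambda_{\max}(N_k)\ge e^{a/2}\theta_p(X_k)$;
- the total gain from time $k$ to time $T$ is at most $c_1a/(4\Gamma)$.

Then $\mathbb P(\mathcal S(k,a))\le(Te^L)^Ce^{-\ell/4}$.

*Proof.* We first verify the hypotheses of Theorem 3.1 with $\kappa=(Te^L)^C$. Take $x_0=\Omega$ and $x_j=X_j$ for $j\ge1$. Let $\Phi_j$ take the orthonormal polar factor of its argument and then apply (2.1).

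Near a good orbit, $\Phi_j$ consists of a bounded number of sums, products, inverses, and square roots. Every factor and every inverse involved has norm at most $e^{CL}$. So the first two derivatives of $\Phi_j$ are bounded by $e^{CL}$, which gives (i). Hypothesis (iii) follows from $\|\nabla\log\pi(\Omega)\|\le\|\Omega\|$.

For (ii), let $H_1,\dots,H_T$ be arbitrary. By (3.1) and duality, there are horizontal $\Xi_j$ with

$$\Xi_{j+1}-J_j\Xi_j=\Pi_{j+1}H_{j+1},\qquad\sum\|\Xi_j\|^2\le C_0T^3\sum\|H_j\|^2 .$$

Set $\xi_0=\Xi_0(\Omega^T\Omega)^{1/2}$ and $\xi_{j+1}=D\Phi_j\,\xi_j+H_{j+1}$. Equivariance under orthogonal changes of basis gives $D\Phi_j(X_jS)=X_{j+1}(S-S^T)/2$ for $j\ge1$. Hence $\xi_j=\Xi_j+X_jS_j$ for $j\ge1$. With $S_0=0$, these matrices satisfy

$$\|S_{j+1}\|\le\|S_j\|+e^{CL}\|\Xi_j\|+\|H_{j+1}\| .$$

This proves (ii).

Now perturb only the state at time $k$, by a matrix $H$ in the ball of radius $t_0=(Te^L)^{-C}$, with $C$ large. Let $\mathcal K(\Omega)$ be the set of $H$ for which the perturbed orbit lies within $2\kappa t_0$ of $\mathbf o(\mathcal S(k,a))$. By Theorem 3.1 and Fubini's theorem, the expected relative volume of $\mathcal K(\Omega)$ in the ball is at least $\mathbb P(\mathcal S(k,a))/4$.

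Fix $\Omega$ with $\mathcal K(\Omega)\ne\emptyset$, and let $X_k$ be its unperturbed iterate. Near good orbits, $N$, $\Theta^{-1}$, and $\log\det\Theta$ are $e^{CL}$-Lipschitz. Since $\Gamma/a\le T$, the choice of $t_0$ ensures two facts. First, $\lambda_{\max}(N_k)\ge(1+a/3)\theta_p(X_k)$. Second, for each $H\in\mathcal K(\Omega)$, the gain from time $k$ to time $T$ is at most $c_1a/(2\Gamma)$.

Let $v\perp X_k$ be a top unit eigenvector of $N_k$, and let $z$ be a bottom unit eigenvector of $\Theta_k$. Suppose that both $H$ and $H+tvz^T$ lie in $\mathcal K(\Omega)$. The polar factors of the two perturbed states have

$$D=t\big(vz^T+O(t_0)\big).$$

Thus $\|D\|\ge|t|/2$ and $\langle D,\mathcal GD\rangle\ge(1+a/4)\|D\|^2$. Lemma 4.2 gives $|t|\le10\sqrt{p/a}\,e^{-\ell/4}$.

Every line parallel to $vz^T$ therefore meets $\mathcal K(\Omega)$ in a set of at most this length. The relative volume of $\mathcal K(\Omega)$ is at most $10\sqrt{p/a}\,e^{-\ell/4}\,np/t_0$, as required. $\square$

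**Theorem 4.4 (Global Complexity).** There are absolute constants $c,C$ with the following property. Under Assumption 2.1, suppose that either

(a) $p=1$, $\lambda_1\le2\lambda_n$, and $\gamma\le c$; or

(b) $\gamma\le c/(ph\sqrt L)$.

Then, with probability at least $1-\delta$, the iteration (1.1) satisfies $\theta_i(X_k)\ge(1-\epsilon)\lambda_i$ for every $i\le p$ and every

$$k\ge C\,p\,L\,\big(h+\epsilon^{-1}\big)\,e^{C\gamma^2L}.$$

In case (b), the exponential factor is bounded by an absolute constant.

*Proof.* Take $\ell=C_3L$. We choose $C_3$ large at the end, and then choose $c$ small. Assume the start is good, and put

$$r_k=\max_{i\le p}\log\frac{\lambda_i}{\theta_i(X_k)} .$$

Then $r_0\le Ch$. The total gain after time $k$ is at most $pr_k$, and a step reduces $r_k$ by at most its gain.

Starting at time $1$, divide the orbit into phases. Stop if $r_k\le\epsilon$ at the beginning of a phase. Otherwise, let the *level* $a$ of the phase be the largest power of two not exceeding $\min\{1,r_k/2\}$. The phase ends as soon as its accumulated gain exceeds $c_1a/(4\Gamma)$. Until then, $r_k\ge a$.

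There are at most $Cph\Gamma$ phases of level $1$. A phase of level $a<1$ starts with $r_k<4a$, so each such level has at most $Cp\Gamma$ phases. All levels exceed $\epsilon/4$. If every phase of level $a$ lasts at most $2\tau(a)$ steps, we therefore stop by time

$$T_*=Cp\,\ell\,\Gamma^2(h+\epsilon^{-1}).$$

Otherwise, consider the first phase that lasts longer than $2\tau(a)$ steps. Among its first $\tau(a)$ steps there is an index $k$ with $\eta_k\le a^2/32$. Lemma 2.2 gives $\|R_k\|_2\le a/4$, so Lemma 4.1 applies. The gain over the next $\tau(a)$ steps is at most $c_1a/(4\Gamma)$, and $T=k+\tau(a)\le T_*$.

The orbit up to time $T$ is regular. In case (a), this is Lemma 3.4. In case (b), we have $\Gamma\le C$, so there are at most $Cph$ phases. By Cauchy–Schwarz and $\rho_j^2\le2\eta_j$, each contributes at most

$$1+\big(c_1a\,\tau(a)/\Gamma\big)^{1/2}\le C\sqrt\ell$$

to $\sum_{j<T}\rho_j$, where the $1$ accounts for its last step. Hence $1+\log T+\sum_{j<T}\rho_j\le Cph\sqrt\ell$, and Lemma 3.2 applies.

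Thus $\mathcal S(k,a)$ has occurred. Lemma 4.3 and a union bound over $k$ and $a$ bound the total failure probability by

$$\frac\delta2+(T_*e^L)^Ce^{-\ell/4}\le\frac\delta2+C_3^C\exp\big(CL+C\gamma^2\ell-\ell/4\big).$$

This is at most $\delta$ when $C\gamma^2\le\frac18$ and $C_3$ is large. Ritz values never decrease, so the conclusion persists after time $T_*$. $\square$

**Remark 4.5 (Number of Inner Sweeps).** Suppose a linear iterative solver for $B$ contracts errors in the $B$-norm by a factor $s<1$ per sweep. Applying $m$ sweeps to $BY=AX_k\Theta_k^{-1}$, starting from $Y=X_k$, gives (1.1) with $\gamma=s^m$. Condition (b) holds once

$$m\ge\frac{\log(Cph\sqrt L)}{\log(1/s)}.$$

The dependence on the dimension is $\log\log n$. Accuracy $n^{-1/2}$ costs order $\log n$ sweeps.

**Remark 4.6 (Independence Is Needed).** Let $p=1$, and let $q_1$ be the unit eigenvector of a simple dominant eigenvalue. If $E_0$ may depend on the start, the choice $E_0=-(q_1^T\hat X)q_1R^T/\|R\|^2$ removes the dominant component. Exact steps never restore it. When $\|R\|$ and $\lambda_1/\theta_1$ are of order one, this $E_0$ has norm of order $n^{-1/2}$. So an analysis that treats each error as adversarial cannot give Theorem 4.4.

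## 5. Sharpness of the Accuracy Threshold

The factor $e^{C\gamma^2L}$ comes from the decay of $b_j$ in Lemma 4.2: errors can steer a growing direction toward eigenvalues where it grows more slowly. We now construct preconditioners that do this to every direction at once.

**Theorem 5.1 (Matching Lower Bound).** Let $\gamma\in(0,\frac12]$ and $n\ge C$, and take $p=1$ and $B=I$. There are a matrix $A$ with $\lambda_1=2$, $\lambda_n=1$, and $\lambda_1-\lambda_2\ge c\gamma$, and deterministic symmetric positive definite $P_k$ satisfying (1.2), with the following property. With probability at least $1-2n^{-1/5}$ over the Gaussian start,

$$\theta_1(X_k)\le\tfrac34\lambda_1\qquad\text{for all }k\le c\,n^{c\gamma^2}\log n .$$

*Proof.* *Exchanges.* A quarter-turn is a product $H_4H_3H_2H_1$ of symmetric positive definite matrices, a special case of Ballantine's results [3]. To check this, write

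$$\begin{pmatrix}0&-1\\1&0\end{pmatrix}=\begin{pmatrix}1&0\\3&2\end{pmatrix}\begin{pmatrix}0&-1\\\frac12&\frac32\end{pmatrix}.$$

Each factor has distinct positive eigenvalues, and $V\Lambda V^{-1}=(VV^T)(V^{-T}\Lambda V^{-1})$.

*Schedule.* Let $s=\lceil C/\gamma\rceil$, let $b\ge1$ be an integer, and put $m=sb$. For $0\le j\le m$, define

$$\nu_j=2^{-j/s},\qquad n_j=2^{\lfloor j/s\rfloor},\qquad t_j=4s\sum_{i<j}n_i .$$

Note that $\frac12<n_j\nu_j\le1$. Index coordinates by nodes $(j,i)$, where $j$ is the level and $i$ is taken modulo $n_j$. There are $d\le2s2^b$ nodes. Let $S$ be diagonal, with entry $\nu_j$ at each node of level $j$.

For $i=0,1,\dots$ and $j<m$, *wave* $i$ exchanges the nodes $(j,i)$ and $(j+1,i)$ during the steps

$$8si+t_j\le k<8si+t_{j+1}.$$

A wave occupies a node of level $j$ for at most $8sn_j$ steps. The next wave through that node comes $8sn_j$ steps later. So simultaneous exchanges involve disjoint pairs.

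During the $l$-th quarter of an exchange, let $M_k$ act on its pair as $(1+\nu_j)H_l^{1/(sn_j)}$. On idle nodes, let $M_k=I+S$. On each active pair, $\|M_k-I-S\|_2\le C\nu_{j+1}/s$. Hence the symmetric matrices

$$P_k^\circ=S^{-1/2}(M_k-I)S^{-1/2}$$

satisfy $\|P_k^\circ-I\|_2\le\gamma$ and $I+P_k^\circ S=S^{-1/2}M_kS^{1/2}$.

*Growth.* Place a token on each node, and swap the two tokens at the end of each exchange. A wave carries the token at level $0$ downward, and every other move is upward. No descent ends before time

$$T=t_m=4s^2(2^b-1).$$

Before time $T$, each token therefore visits each level at most twice. A visit to level $j$ lasts at most $8sn_j$ steps, except for the initial visit, which lasts at most $Cs^2n_j$ steps. At level $j$, the token's scalar growth factor per step is at most $1+2\nu_j\le e^{2/n_j}$. Its total growth is thus at most $e^{Cs^2b}$.

A product of consecutive $M_k$ is a signed permutation weighted by these growth factors. It is multiplied on each side by a bounded block diagonal matrix that accounts for unfinished exchanges. Since $\operatorname{cond}(S)=2^b$, there is $C_4$ such that $d,T\le e^{C_4s^2b}$ and

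$$\|(I+P^\circ_{k-1}S)\cdots(I+P^\circ_jS)\|_2\le e^{C_4s^2b},\qquad0\le j\le k\le T.\tag{5.1}$$

Choose $b=\lfloor\log n/(10C_4s^2)\rfloor$, so that all these bounds are at most $n^{1/10}$. If $b\ge1$, then

$$T\ge c\,\frac{2^b}{b+1}\log n\ge c\,n^{c\gamma^2}\log n .$$

If $b=0$, then $n^{\gamma^2}\le C$. In that case take $d=1$, $S=P_k^\circ=1$, and $T=\lfloor\frac1{10}\log_2n\rfloor$, for which the same bounds hold.

*The nonlinear iteration.* Let $A=\operatorname{diag}(I+S,I_{n-d})$ and $P_k=\operatorname{diag}(P_k^\circ,I_{n-d})$. The eigen-gap is at least $1-2^{-1/s}\ge c\gamma$. Up to scaling, the iterate is $(y_k,v)$ for a fixed unit vector $v$. Writing $\mu_k$ for its Rayleigh quotient, (1.1) becomes

$$y_{k+1}=(I+P_k^\circ S)y_k+(\mu_k-1)(I-P_k^\circ)y_k,\qquad0\le\mu_k-1\le\|y_k\|^2 .$$

We have $\mathbb E\|y_0\|^2=d/(n-d-2)$. By Markov's inequality, $\|y_0\|\le n^{-1/3}$ with probability at least $1-2n^{-1/5}$. By (5.1),

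$$\|y_k\|\le n^{1/10}\Big(\|y_0\|+\sum_{j<k}\|y_j\|^3\Big).$$

Since $T\le n^{1/10}$ and $8n^{2/5}\le n^{2/3}$, induction gives $\|y_k\|\le2n^{1/10-1/3}$ for all $k\le T$. Hence $\mu_k\le\frac32$. $\square$

## 6. Conclusion

For preconditioners chosen independently of the start, and under the conditions of Theorem 4.4(a), the inexact power method has worst-case complexity $n^{\Theta(\gamma^2)}\log n$ at a fixed tolerance. Accuracy of order $1/\sqrt{\log n}$ is thus necessary and sufficient to retain the logarithmic complexity of the exact method. The same order suffices for every fixed block size, so the difference-based iteration extends to pencils and to several eigenvalues with a global iteration bound.

The block bound carries a factor $p$ that exact subspace iteration does not need, and it does not cover constant $\gamma$. The lower bound uses preconditioners that vary with $k$, and it makes no claim about a fixed one.
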